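# Guidance Requires Extrapolation: A Uniqueness Theorem for Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) extrapolates linearly from the unconditional prediction through the conditional one. Because this inflates latent norms, many recent methods rotate, project or rescale the prediction instead. We determine what these modifications give up. Call a guidance rule *harmless* if it never raises the probability of an image that the prompt makes less likely. We prove that, among rules combining the two exact predictions, CFG with a constant weight is the only harmless one. This holds in every dimension, for both deterministic and stochastic sampling. For deterministic sampling, norm amplification remains necessary even if all latents lie on a sphere. We then show that rotation can reverse a prompt. For Angle Domain Guidance at any weight above one, there are data on which the deterministic sampler returns the wrong class with probability arbitrarily close to one, while unguided sampling and CFG at every weight return the right class. The data can be placed exactly on a high-dimensional sphere.

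## 1. Introduction

Text-to-image diffusion models evaluate two predictions of the clean latent at each step, one with the prompt and one without. Classifier-free guidance (Ho & Salimans, 2021) combines them by linear extrapolation. The formula is motivated by a tilted distribution that CFG does not actually sample (Chidambaram et al., 2024; Bradley & Nakkiran, 2024), so it is commonly treated as one heuristic among many.

Its best-known defect is oversaturation at large weights. Jin et al. (2025) trace this to growth of the latent norm. They argue that latents concentrate near a sphere, so guidance should turn the prediction while controlling its length, and they propose Angle Domain Guidance (ADG). Other methods damp the radial component (Sadat et al., 2025a), weight frequencies separately (Sadat et al., 2025b), or vary the weight over time (Kynkäänniemi et al., 2024).

These methods perform well empirically, but Jin et al. note that ADG has no formal guarantee. The question behind their work concerns all guidance rules at once. Can a rule remove norm amplification and still steer toward the prompt as reliably as extrapolation does?

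In this paper, we show that it cannot, for exact predictions and worst-case data.

- **Uniqueness (Theorem 3.3).** Constant-weight CFG never promotes an image that the prompt disfavors. Every other rule promotes some such image by an unbounded factor, on datasets of at most eight points.
- **Necessity of norm amplification (Theorem 3.5).** On spherical data, a rule that is harmless for deterministic sampling must lengthen the prediction at least as much as the extrapolation pointing in the same direction.
- **Prompt reversal (Theorems 4.1 and 4.2).** If a rule weights different directions differently, by any amount, its deterministic sampler can be wrong with probability close to one. This covers ADG at every weight above one, even on exactly spherical latents.

Appendix A discusses earlier work, and Appendices B–G contain the proofs.

## 2. Background

### 2.1. Conditional Diffusion Model

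A *dataset* is a finitely supported distribution $\mu$ on $\mathbb R^d$ together with probabilities $p(c\mid y)$ for a prompt $c$. Write $\pi_c>0$ for the probability of the prompt and $\nu$ for the conditional distribution. The ratio

$$r(y)=\frac{\nu(y)}{\mu(y)}=\frac{p(c\mid y)}{\pi_c}$$

measures how strongly the prompt favors the image $y$. The samplers below depend only on the pair $(\nu,\mu)$.

We use the signal-to-noise ratio $t=\bar\alpha/(1-\bar\alpha)$ as time, so generation runs from $0$ to $\infty$. Let $x_t$ be the latent divided by $\sqrt{\bar\alpha}$. The conditional prediction $\hat x_0^{(c)}$ is

$$a(t,x)=\frac{\sum_y y\,\nu(y)e^{-t|x-y|^2/2}}{\sum_y \nu(y)e^{-t|x-y|^2/2}}.$$

The unconditional prediction $b(t,x)$ is defined in the same way from $\mu$. We put $\Delta=a-b$.

Suppose the sampler uses a guided prediction $G$ in place of $a$. With $\tau=\sqrt t$ and $\eta=\tau x$, the deterministic sampler is

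$$\frac{d\eta}{d\tau}=G,\qquad \eta_0=z\sim\mathcal N(0,\mathrm{Id}). \tag{1}$$

Equivalently, $dx/dt=(G-x)/(2t)$. DDIM is the Euler scheme for (1).

With $Y=tx$, the stochastic sampler underlying DDPM is

$$dY_t=G\,dt+dB_t,\qquad Y_0=0. \tag{2}$$

For either sampler, let $Q(y)=\Pr(x_t\to y)$. If $G=a$, then $Q=\nu$. In that case the solution of (2) has the law of $(tX+B_t)_{t\ge0}$, where $X\sim\nu$ is independent of $B$ (see Montanari, 2023).

### 2.2. Guidance Rules

**Definition 2.1 (guidance rule).** A *rule* is a Borel map $G(t,a,b)$ such that:

1. $|G(t,a,b)-a|\le K|a-b|$ for some constant $K$;
2. $G$ is continuous on $(0,\infty)\times U$, for some dense open set $U\subset\mathbb R^d\times\mathbb R^d$.

We interpret (2) weakly. If $G$ is not Lipschitz, statements about (1) apply to any measurable choice of solutions.

Write the guidance weight as $\omega=1+w$. CFG is the rule $G=a+w\Delta$. If $\gamma$ is the angle between $a$ and $b$, ADG is

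$$G=\cos\theta\;a+\frac{\sin\theta}{\sin\gamma}\,(a-\operatorname{proj}_b a),\qquad \theta=\min(w\gamma,\pi/3). \tag{3}$$

Its *normalized* variant rescales (3) to length $|a|$. Its *simplified* variant rescales the CFG prediction to length $|a|$. Adaptive projected guidance (APG) without momentum uses $G=a+w(\Delta_\perp+\chi\Delta_\parallel)$, with components taken relative to $a$ and $0\le\chi<1$. All of these satisfy Definition 2.1 if we set $G=a$ wherever the formula is undefined.

## 3. Revisiting Linear Extrapolation

### 3.1. CFG Is Harmless

Guidance is meant to move probability toward images that the prompt favors. We ask only that it not move probability toward the others.

**Definition 3.1 (harmless rule).** A rule is *harmless* for a sampler if, on every dataset,

$$r(y)\le1\quad\Longrightarrow\quad Q(y)\le\nu(y).$$

The intended target of guidance, $\nu r^w/\mathbb E_\nu r^w$, has this property because $\mathbb E_\nu r^w\ge1$. CFG misses that target but keeps the property.

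**Proposition 3.2.** *For CFG with constant $w\ge0$, both samplers converge almost surely to a point of $\operatorname{supp}\nu$, and*

$$Q(y)\le\nu(y)\,r(y)^w.$$

This follows from path-integral identities of a known type (Appendix A.1). Our contribution begins with its converse.

### 3.2. No Other Rule Is Harmless

**Theorem 3.3 (Uniqueness of CFG).** *Fix $d\ge1$, either sampler, and a rule $G$. Suppose there are $\delta>0$ and $C<\infty$ such that*

$$r(y)\le\delta\quad\Longrightarrow\quad Q(y)\le C\nu(y)$$

*on all datasets with at most eight points. Then there is a constant $w\ge0$ such that*

$$G(t,a,b)=a+w(a-b)\qquad\text{on }(0,\infty)\times U.$$

The hypothesis is much weaker than harmlessness, and it involves no symmetry or differentiability. It still forces the prediction onto the line through $a$ and $b$, with a weight that depends on neither the predictions nor the time.

To prove this, we make the sampler visit prescribed pairs of predictions. Let $s=\tau$ for (1) and $s=t$ for (2), and fix a unit vector $e$. A *staircase* consists of times $0=s_0<\dots<s_n$ and pairs $(a_k,b_k)$, $0\le k\le n$, such that:

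- each pair lies in $U$ or on the diagonal;
- both $e\cdot a_k$ and $e\cdot b_k$ increase strictly with $k$;
- the last pair is diagonal, $a_n=b_n=p$.

Define

$$I=\sum_{k<n}\int_{s_k}^{s_{k+1}}e\cdot(a_k-b_k)\,ds,\qquad
J=\sum_{k<n}\int_{s_k}^{s_{k+1}}e\cdot\big(G(t(s),a_k,b_k)-a_k\big)\,ds.$$

**Lemma 3.4.** *If $I<0<J$, there is a sequence of datasets, each supported on the staircase and one further point $y$, along which*

$$r(y)\to0\qquad\text{and}\qquad Q(y)/\nu(y)\to\infty.$$

*For the deterministic sampler, one may take $y=p+De$ with any fixed $D>0$.*

The quantity $I$ measures the evidence for the prompt collected along the path, and $J$ measures how much guidance promotes the path. For CFG, $J=wI$. For any other rule, the two can be given opposite signs.

### 3.3. Norm Amplification Is Necessary

The case for rotation rests on latents lying near a sphere. Restricting to such data does not remove the obstruction.

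**Theorem 3.5 (Norm amplification).** *Let $d\ge2$, and let $G$ be harmless for (1) on all datasets contained in the unit sphere. If $(a,b)\in U$ are unit vectors at angle $\gamma\in(0,\pi)$, then*

$$G(t,a,b)\cdot(a+b)\ \ge\ a\cdot(a+b). \tag{4}$$

*In particular, if $G$ lies in their plane and is turned past $a$, away from $b$, by an angle $\theta$, then*

$$|G|\ \ge\ \frac{\cos(\gamma/2)}{\cos(\theta+\gamma/2)}.$$

CFG attains equality. Among harmless rules, it therefore reaches a given direction with the least possible norm amplification.

Both norm-preserving variants of ADG violate (4) for every $\omega>1$. For (3) itself,

$$G\cdot(a+b)=\cos\theta\,(1+\cos\gamma)+\sin\theta\sin\gamma,$$

so (4) fails exactly when $\theta>\gamma$. This happens at small angles whenever $\omega>2$.

## 4. Prompt Reversal in the Angle Domain

The images promoted in Section 3 are rare. We now show that rotation can also misdirect almost every sample.

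### 4.1. Motivation

Near a diagonal pair $(p,p)$ with $p\ne0$, each rule named in Section 2.2 has an expansion

$$G(a,b)=a+W(a-b)+o(|a-p|+|b-p|). \tag{5}$$

Let $P$ be the orthogonal projection onto $p^\perp$. For CFG, $W=w\,\mathrm{Id}$. For ADG and its two variants, $W=wP$. For APG, $W=w(P+\chi(\mathrm{Id}-P))$.

If $W$ is not scalar, then for data on a suitable line, guidance pushes the latent off that line. The deterministic sampler retains this displacement in its noise variable.

Now let the data branch at $n$ successive scales, with the prompt biasing each branch by $\varepsilon$. The prompt carries information of order $n\varepsilon^2$, but the displacement has order $n\varepsilon$. An almost uninformative prompt can thus drive the noise arbitrarily far into a Gaussian tail, and the displaced noise decides the next branch.

### 4.2. Main Result

**Theorem 4.1 (Prompt reversal).** *Let $G$ be a time-independent rule satisfying (5) at some $p$. Assume that $W$ is not a multiple of the identity and that $v\cdot Wv>0$ for some $v$. Let $\pi_c,\delta\in(0,1)$.*

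*There is a dataset within distance $\delta$ of $p$, with prompt probability $\pi_c$, in which every image is either **right**, with $p(c\mid y)=1$, or **wrong**, with $p(c\mid y)\le\delta\pi_c$. On this dataset:*

1. *CFG with any weight $\omega\ge1$ and either sampler returns a right image with probability at least $1-\delta$.*
2. *The deterministic sampler with rule $G$ returns a wrong image with probability at least $1-\delta$.*

There is no safe range of weights. The theorem applies to ADG, its variants and APG for every $\omega>1$ and $d\ge2$. It also applies to fixed per-pixel or per-frequency weights that are at least one and not all equal.

The outcome is decided within a finite time. It therefore persists under small perturbations of the points and their weights, and under sufficiently fine DDIM discretizations.

The same failure occurs in the geometry for which ADG was designed.

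**Theorem 4.2 (Reversal on the sphere).** *Fix $\omega>1$ and $\pi_c,\delta\in(0,1)$. Let $G$ be ADG, either of its variants, or APG without momentum. In every sufficiently large dimension, conclusions 1 and 2 of Theorem 4.1 hold for a distribution supported exactly on the unit sphere.*

This distribution is a finite mixture of uniform measures on subspheres. For CFG, conclusion 1 refers to any weak limit of the law of $x_t$.

### 4.3. Compatibility with Stochastic Samplers

Noise does not make rotation harmless, by Theorem 3.3. It can, however, prevent reversal.

**Proposition 4.3.** *If $(G-a)\cdot\Delta\ge0$ everywhere, then (2) satisfies*

$$\sum_{y:\,r(y)\le\delta}Q(y)\le\delta$$

*on every dataset. This applies to simplified ADG and to APG without momentum, for every $\omega\ge1$.*

On the dataset of Theorem 4.1, these rules return a wrong image with probability at least $1-\delta$ without noise, and at most $\delta$ with it.

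## 5. Discussion

These results identify a property that singles out linear extrapolation. CFG does not sample its tilted target, but it is the only rule that shares the target's guarantee of never promoting a disfavored image. Norm control gives up this guarantee.

The theorems concern exact predictions and worst-case data, so they do not contradict the measured gains of ADG with trained networks and few steps. The reversal examples use many separated scales, and Proposition 3.2 need not survive score error or coarse discretization. Our results do imply that a theory in which rotation is as reliable as CFG needs more than the assumption that latents lie on a sphere.

Definition 2.1 excludes rules with memory and rules that use the noisy latent directly, such as projections relative to the score. Classifying those rules remains open.

## 6. Conclusion

Constant-weight CFG is the unique harmless rule for combining conditional and unconditional predictions. For deterministic sampling, its norm amplification is necessary even on the sphere, and replacing extrapolation by rotation can reverse the prompt at any weight above one.

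## Appendix A. Related Work

### A.1. Guarantees for Linear Guidance

**Comparison to Skreta et al. (2025) and Jiang & Ma (2026).** These works relate guided dynamics to tilted densities through integrals along trajectories. Proposition 3.2 follows from identities of this kind, and we claim no novelty for it. Theorem 3.3 shows that even a weak consequence of it characterizes CFG.

**Comparison to Azangulov et al. (2025) and Li & Jiao (2025).** Both show that stochastic guidance with scalar weights reduces the expected reciprocal classifier probability. Proposition 4.3 applies the martingale argument of Azangulov et al. to other rules. Theorem 4.1 shows that this extension fails without noise.

**Comparison to Wu et al. (2024), Cao et al. (2026) and Cai et al. (2026).** These works establish, respectively, confidence gains for Gaussian mixtures, convergence to convex class supports, and attraction to local clusters. Each studies the linear rule. We vary the rule and ask which choices admit a guarantee for all data.

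### A.2. Alternatives to Linear Guidance

**Comparison to Jin et al. (2025).** They prove that CFG displaces samples outward for surface classes of a Gaussian mixture, and that the ADG prediction has norm at most $\sqrt2|a|$. We determine the cost of this norm control, including under their spherical hypothesis.

**Comparison to Pavasovic et al. (2025), Esmati et al. (2026) and Zilberstein et al. (2026).** The first work motivates nonlinear rules through a high-dimensional analysis. The other two attenuate or remove the component of guidance along the score, and so use the noisy latent directly. We know of no earlier uniqueness theorem for CFG over a general class of rules.

The fact that many small biases leave a product measure nearly unchanged when their squares have a small sum is classical (Kakutani, 1948). We use it in Theorem 4.1.

## Appendix B. Proof of Proposition 3.2

Throughout the appendices, $\kappa>0$ denotes a constant that may change between occurrences.

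**Lemma B.1 (capture).** *Let $\nu(y)>0$. There are $\varrho,\kappa,T>0$, depending only on the dataset and $K$, such that:*

1. *For $t\ge T$ and $|x-y|\le\varrho$, the other points have total posterior odds at most $e^{-\kappa t}$ against $y$, under both $\nu$ and $\mu$.*
2. *A solution of (1) that lies in this ball at some time $t\ge T$ stays there, and $\eta-\tau y$ converges.*

*Proof.* Take $\varrho$ to be at most a quarter of the minimum distance between data points. For any other point $v$ we have $|x-v|^2-|x-y|^2\ge8\varrho^2$, which gives the first claim. Hence $G-y=O(e^{-\kappa t})$ in the ball. For large $T$, the velocity $(G-x)/(2t)$ points inward on its boundary. Finally, $d(\eta-\tau y)/d\tau=G-y$ is integrable. ∎

In this situation we say that the trajectory is *captured* by $y$. We call $\xi=\lim(\eta-\tau y)$ its *residual noise*.

**Deterministic sampler.** Let $\varphi$ be the standard Gaussian density, and put

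$$P_\nu(\tau,\eta)=\int\varphi(\eta-\tau y)\,\nu(dy).$$

Direct differentiation gives $\partial_\tau P_\nu+\operatorname{div}(P_\nu a)=0$ and $\nabla\log P_\nu=\tau a-\eta$. The same holds for $P_\mu$ and $b$. If $q$ is the density of the guided flow, then along a trajectory

$$\begin{aligned}
(\log q)'&=-\omega\operatorname{div}a+w\operatorname{div}b,\\
(\log P_\nu)'&=-\operatorname{div}a+w\Delta\cdot(\tau a-\eta),\\
(\log P_\mu)'&=-\operatorname{div}b+\omega\Delta\cdot(\tau b-\eta).
\end{aligned}$$

Therefore

$$(\log q-\omega\log P_\nu+w\log P_\mu)'=-\omega w\tau|\Delta|^2\le0.$$

All three densities equal $\varphi$ at $\tau=0$, so

$$q\le P_\nu\,(P_\nu/P_\mu)^w\le\pi_c^{-w}P_\nu. \tag{6}$$

Under $P_\nu$, the probability that $\eta/\tau$ lies outside all capture balls tends to zero. By (6) the same is true under $q$, so almost every trajectory is captured.

As $\tau\to\infty$, the middle expression in (6), evaluated at $\tau y+\xi$, converges locally uniformly to $\nu(y)r(y)^w\varphi(\xi)$. Testing against compactly supported continuous functions gives

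$$\Pr(\text{captured by }y,\ \xi\in A)\le\nu(y)r(y)^w\int_A\varphi. \tag{7}$$

Taking $A=\mathbb R^d$ proves the claim.

**Stochastic sampler.** Define

$$h_t=\log\frac{\int e^{Y_t\cdot y-t|y|^2/2}\,\nu(dy)}{\int e^{Y_t\cdot y-t|y|^2/2}\,\mu(dy)}\le\log\frac1{\pi_c}.$$

Itô's formula gives

$$dh_t=\Delta\cdot(dY_t-a\,dt)+\tfrac12|\Delta|^2dt. \tag{8}$$

By Girsanov's theorem, the guided path law on $[0,t]$ has density

$$\exp\Big(wh_t-\frac{\omega w}2\int_0^t|\Delta|^2\Big)\le e^{wh_t}$$

with respect to the unguided conditional law. This density is a bounded martingale, so it extends to infinite time. Under the unguided law, $x_t\to X\sim\nu$ and $e^{h_t}\to r(X)$. The claim follows. ∎

Inequality (6) and the Girsanov bound hold for all compactly supported data, with the same proofs.

## Appendix C. Proof of Lemma 3.4

**The datasets.** Put

$$\ell_k=\sum_{j=1}^k s_j\,e\cdot(a_j-a_{j-1}),$$

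and define $\ell_k'$ in the same way from the $b_j$. Summation by parts gives

$$\ell_n=\sum_{k<n}(s_{k+1}-s_k)\,e\cdot(p-a_k),\qquad \ell_n'-\ell_n=I. \tag{9}$$

For a large parameter $M$, set

$$\nu\propto\sum_{k=0}^n e^{-M\ell_k}\delta_{a_k}+\vartheta e^{-M\ell_n}\delta_y,\qquad
\nu'\propto\sum_{k=0}^n e^{-M\ell'_k}\delta_{b_k}+\vartheta e^{-M\ell'_n}\delta_y.$$

Let $\mu=\pi_c\nu+(1-\pi_c)\nu'$ with $\pi_c=e^{-M^2}$. We choose $y$ and $\vartheta\le e^{-M^2/3}$ below. Both normalizing constants tend to one, so

$$r(y)\le(1+o(1))e^{MI}\to0.$$

For both samplers write $Y=tx$. The posterior weight of a point $v$ is proportional to its prior weight times $e^{Y\cdot v-t|v|^2/2}$. Put $S=s_n+1$. We need one estimate before this time and one after it.

*Before time $S$.* Suppose that $Y=Mse+O(1)$ and that $y$ has posterior weight at most $e^{-\kappa M^2}$. The log odds of $a_k$ against $a_{k-1}$ under $\nu$ are

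$$M(s-s_k)\,e\cdot(a_k-a_{k-1})+O(1).$$

The analogous formula holds under $\nu'$, and the contribution of $\pi_c\nu$ to the posterior of $\mu$ is negligible. Hence $(a,b)\to(a_k,b_k)$ for $s\in(s_k,s_{k+1})$, and $(a,b)\to(p,p)$ for $s\in(s_n,S]$. Dominated convergence gives, uniformly over such paths,

$$\int_0^S e\cdot(G-a)\,ds\to J,\qquad \int_0^S e\cdot(p-a)\,ds\to\ell_n. \tag{10}$$

*After time $S$.* Suppose that $Y-tp=s(\lambda e+O(1))$ with $\lambda\ge M$. For $k<n$, the log odds of $p$ against $a_k$ are

$$(Y-tp)\cdot(p-a_k)+\tfrac t2|p-a_k|^2-M(\ell_n-\ell_k)\ \ge\ \kappa Ms.$$

Here we used $\ell_n-\ell_k\le s_n\,e\cdot(p-a_k)$. The same bound holds for $b_k$ under $\nu'$.

The odds of $y$ against $p$ are identical under $\nu$ and $\nu'$. Let $g$ be the posterior probability of $y$ within this pair. Then

$$a,\ b,\ G\ =\ p+g(y-p)+O\big((1+|y-p|)e^{-\kappa Ms}\big). \tag{11}$$

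**Deterministic sampler.** Take

$$y=p+De,\qquad M'=M+J/2-\ell_n,\qquad \vartheta=e^{-M'^2/2}.$$

Consider initial noises with $|z-Me|\le1/M$. The velocity is bounded, so the hypotheses of (10) hold. With $\zeta=\eta-\tau p$, we obtain

$$e\cdot\zeta_S=M+J-\ell_n+o(1)=M'+J/2+o(1).$$

After time $S$, equation (11) reads $d\zeta/d\tau=gDe+O(e^{-\kappa M\tau})$. This motion preserves the hypothesis of (11). It also gives $e\cdot\zeta\ge M'+J/4$ for all $\tau\ge S$.

In the time $\sigma=D\tau$, the log odds of $y$ against $p$ are

$$F=\sigma\,e\cdot\zeta-\sigma^2/2-M'^2/2.$$

At $\sigma=M'$ we have $F\ge M'J/4$, so $g>0.9$ for large $M$. As long as $g\ge0.9$, we have $d(e\cdot\zeta)/d\sigma\ge0.8$ and $e\cdot\zeta\ge0.8\sigma$. These give $dF/d\sigma\ge0.6\sigma$. Thus $g\to1$ and $x_t\to y$.

Consequently,

$$Q(y)\ge e^{-M^2/2-O(\log M)},\qquad
\nu(y)\le e^{-M\ell_n-M'^2/2}=e^{-M^2/2-MJ/2+O(1)},$$

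and the ratio diverges.

**Stochastic sampler.** Take

$$T=S+1,\qquad y=p+Me,\qquad \vartheta=e^{-M^2T/2}.$$

The unguided path law dominates $\nu(y)$ times the law of $Y_t=ty+B_t$. Put $u=G-a$. Along such a path, the log density of the guided law relative to the unguided law on $[0,T+1]$ is

$$\int u\cdot(y-a)\,dt+\int u\cdot dB-\frac12\int|u|^2dt. \tag{12}$$

Fix a ball that contains $B$ throughout this interval with probability at least $3/4$. While $B$ stays in it, the log odds of $y$ against $p$ are $M^2(t-T)/2+O(M)$. So (10) applies before $S$, and (11) gives $u=O(Me^{-\kappa M})$ afterwards.

In particular, $u$ is bounded uniformly in $M$ until $B$ leaves the ball. Apply Chebyshev's inequality to the stopped stochastic integral. With probability at least $1/2$, the path $B$ stays in the ball and (12) equals $MJ+o(M)$.

It remains to continue these paths. For $t\ge T+1$, consider the cone

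$$|Y_t-ty|\le\frac{Mt}{4(T+1)}.$$

Inside it, the log odds of $y$ against any other point, under $\nu$ or $\nu'$, are at least

$$M^2t\Big(\frac12-\frac1{4(T+1)}-\frac T{2(T+1)}-o(1)\Big)\ge\kappa M^2t.$$

The drift therefore differs from $y$ by an integrable term of total size $o(1)$. Started from $(T+1)y+O(1)$, the guided process stays in the cone and satisfies $x_t\to y$ with probability $1-o(1)$. Hence $Q(y)\ge\nu(y)e^{MJ+o(M)}$. ∎

## Appendix D. Proofs of Theorems 3.3 and 3.5

**Proof of Theorem 3.3.** By Lemma 3.4, no staircase on at most seven points has $I<0<J$.

*Step 1: the rule extrapolates.* Fix $t$ and $(a,b)\in U$ with $a\ne b$. Put $u=G(t,a,b)-a$, and suppose $e\cdot\Delta<0<e\cdot u$ for some unit vector $e$.

Take a staircase $(p_0,p_0),(a,b),(p,p)$ whose middle pair occupies a short interval around $t$. Diagonal pairs contribute nothing to $I$ or $J$, so continuity gives $I<0<J$, a contradiction.

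Thus $e\cdot u\le0$ on the whole half-space $e\cdot\Delta<0$. This forces

$$u=w(t,a,b)\Delta,\qquad w(t,a,b)\ge0.$$

The function $w$ is continuous on its domain.

*Step 2: comparison of weights.* Say that $(a',b')$ is *ahead of* $(a,b)$ if

$$\min(e\cdot a',e\cdot b')>\max(e\cdot a,e\cdot b).$$

Take two such pairs in $U$, with $e\cdot\Delta$ and $e\cdot\Delta'$ of opposite signs, and times $t<t'$. Place the pairs on short intervals around these times. Put diagonal pairs before, between and after them. This is a staircase on seven points.

Let $w_+$ and $w_-$ be the weights at the pairs of positive and negative sign. For $\beta>0$, choose the interval lengths so that the contributions to $I$ are $\varepsilon$ and $-(1+\beta)\varepsilon$. Then $I<0$, and as $\varepsilon\to0$,

$$J=\varepsilon\big(w_+-(1+\beta)w_-+o(1)\big).$$

Since $J\le0$ and $\beta$ is arbitrary,

$$w_+\le w_-. \tag{13}$$

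*Step 3: independence of the pair.* By continuity, (13) also holds for $t=t'$. Replacing $e$ by $-e$ reverses both the order and the signs, which gives the opposite inequality. At a common time, two pairs of opposite signs therefore have equal weights whenever one is ahead of the other.

Given any two off-diagonal pairs in $U$, choose $e$ orthogonal to neither difference. If their signs agree, compare both with a third pair of the opposite sign that is far ahead of them. Such a pair exists because $U$ is dense. If their signs differ, first replace one of them by a pair of the opposite sign far ahead of it. Hence $w$ depends only on $t$.

*Step 4: independence of time.* In Step 2, the earlier pair can have either sign. So $w(t)\le w(t')$ and $w(t')\le w(t)$. ∎

**Proof of Theorem 3.5.** Suppose (4) fails. The vector $e=-(a+b)/|a+b|$ satisfies

$$e\cdot(G-a)>0,\qquad e\cdot a=e\cdot b\in(-1,0).$$

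Perturb $e$ so that $-1<e\cdot a<e\cdot b<0$, keeping the first inequality. Put $p_0=-e$, and choose a unit vector $p$ with $e\cdot b<e\cdot p<0$.

The staircase of Step 1 now lies on the sphere and has $I<0<J$. Apply Lemma 3.4 with $D=-2e\cdot p$. The point $y=p+De$ is also on the sphere, which contradicts harmlessness.

The norm bound follows by dividing (4) by $|a+b|$. ∎

## Appendix E. Proof of Theorem 4.1

Until the last step, we use the linear rule $G=a+W\Delta$ and the deterministic sampler. Every pair $(\nu,\mu)$ below has equal supports.

Suppose each point $y$ of a dataset is assigned a pair $(\nu_y,\mu_y)$. The *refinement at scale $\lambda$* replaces $y$ by the points $y+\lambda v$, with weights $\nu(y)\nu_y(v)$ and $\mu(y)\mu_y(v)$.

**Lemma E.1.** *Suppose the trajectory from $z$ is captured by $y$ with residual $\xi$. Suppose also that, for $(\nu_y,\mu_y)$, the trajectory from $\xi$ is captured by $v$ with residual $\xi'$. Then, for small $\lambda$, the refined trajectory from $z$ is captured by $y+\lambda v$. Its residual tends to $\xi'$ as $\lambda\to0$.*

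*Proof.* Let $F_y$ be the velocity field for $(\nu_y,\mu_y)$. It is bounded, and it is Lipschitz in space on bounded time intervals.

Fix a large $\tau_1$. On $[0,\tau_1]$, the refined trajectory converges to the original one as $\lambda\to0$. The posterior estimate in Lemma B.1 holds uniformly for small $\lambda$, with the cluster at $y$ in place of $y$. The refined trajectory therefore stays in the capture ball after $\tau_1$. There, $\zeta=\eta-\tau y$ satisfies

$$\frac{d\zeta}{d\tau}=\lambda F_y(\lambda\tau,\zeta)+O(e^{-\kappa\tau^2}).$$

In the time $\sigma=\lambda\tau$, this is the flow of $F_y$, started near $\xi$ at time $\lambda\tau_1$. The perturbation has total integral tending to zero as $\tau_1\to\infty$. Let $\lambda\to0$ and then $\tau_1\to\infty$. Gronwall's inequality shows that, at any fixed time $\sigma_1>0$, the variable $\zeta$ converges to the $F_y$-trajectory from $\xi$.

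Take $\sigma_1$ large, so that $\zeta-\sigma_1v$ is close to $\xi'$. While $\zeta-\sigma v$ stays within distance one of $\xi'$, its derivative is $O(e^{-\kappa\sigma^2})$ plus the same perturbation. Both terms have arbitrarily small integrals, which proves the claim. ∎

**Step 1: an almost uninformative hierarchy.** The eigenvectors of a nonscalar matrix form a nowhere dense set. We can therefore choose orthonormal vectors $f,e$ with

$$Wf=w_\parallel f+w_\perp e,\qquad w_\parallel,w_\perp>0.$$

For data on the line $\mathbb Rf$, the coordinate $f\cdot\eta$ follows one-dimensional CFG with parameter $w_\parallel$. By Appendix B, the posteriors almost surely concentrate exponentially fast on one point. The full trajectory is then captured, and (7) applies to $f\cdot\xi$.

Take a small $\varepsilon>0$ and put $n=\lceil\varepsilon^{-3/2}\rceil$. Start from $\nu=\mu=\delta_0$ and refine $n$ times as follows. Call $y$ *active* if $|r(y)-1|\le(1-\pi_c)/2$. Use

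$$\mu_y=\tfrac12(\delta_f+\delta_{-f}),\qquad
\nu_y=\tfrac{1+\varepsilon_y}2\delta_f+\tfrac{1-\varepsilon_y}2\delta_{-f},$$

where $\varepsilon_y=\varepsilon$ at active points and $\varepsilon_y=0$ elsewhere. Descendants of inactive points are inactive. For small $\varepsilon$, we have $r\le2-\pi_c$ at every level.

Let $X_k$ and $\xi_k$ be the capturing point and the residual at level $k$. All levels use the same initial noise, so $\xi_0=z$. By (7),

$$\operatorname{Law}(X_k,f\cdot\xi_k)\ \le\ 2^{w_\parallel}\,\nu_k\otimes\mathcal N(0,1), \tag{14}$$

where $\nu_k$ is the conditional distribution at level $k$. In particular, the next two-point flow, started from $\xi_k$, is captured almost surely.

By Lemma E.1, we can choose each successive scale so that two things hold outside an event of probability $\varepsilon^2$. First, $X_{k+1}$ is a child of $X_k$. Second, $\xi_{k+1}$ is within $\varepsilon^2$ of the residual of that two-point flow.

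Under $\mu$, the successive values of $r$ form a martingale that starts at one and has increments at most $2\varepsilon$. Its variance at level $n$ is at most $4n\varepsilon^2\to0$. Chebyshev's inequality, the bound $\nu\le2\mu$, and (14) show that $X_n$ is active with probability $1-o(1)$. All its ancestors are then active too.

**Step 2: the noise is displaced.** In an active two-point flow,

$$\Delta=\big[\tanh(\tau f\cdot\eta+\operatorname{artanh}\varepsilon)-\tanh(\tau f\cdot\eta)\big]f.$$

The bracket is positive, and $d(e\cdot\eta)/d\tau=w_\perp f\cdot\Delta$. Thus the $e$-coordinate never decreases.

If $|f\cdot\eta_0|\le R$, then $f\cdot\eta$ is bounded on $0\le\tau\le1$, uniformly in $\varepsilon$. The $e$-coordinate then increases by at least $\kappa_R\varepsilon$, where $\kappa_R>0$ does not depend on $\varepsilon$.

Using (14), fix $R$ so that $\Pr(|f\cdot\xi_k|>R)\le\delta/8$ for every $k$. By Markov's inequality, this event occurs at more than half of the levels with probability at most $\delta/4$. Hence, with probability at least $1-\delta/4-o(1)$,

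$$e\cdot\xi_n\ \ge\ e\cdot z+\tfrac12\kappa_Rn\varepsilon-n\varepsilon^2. \tag{15}$$

The right side tends to infinity as $\varepsilon\to0$.

**Step 3: the displaced noise selects the wrong class.** Put $\beta=\delta(1-\pi_c)^2/2$. Refine once more, using

$$\nu_y=(1-\beta)\delta_0+\beta\delta_e,\qquad
\mu_y=m_y\delta_0+(1-m_y)\delta_e,\qquad m_y=\pi_c\,r(y)(1-\beta).$$

Since $r(y)\le2-\pi_c$, we have $1-m_y\ge(1-\pi_c)^2$. The child corresponding to $0$ has ratio $1/\pi_c$. The child corresponding to $e$ has ratio at most $\delta$. Setting $p(c\mid\cdot)=\pi_cr$ makes the first child right and the second wrong, and gives prompt probability $\pi_c$.

The wrong images have total $\nu$-mass $\beta\le\delta$. Proposition 3.2 now gives conclusion 1 for every weight.

In this last two-point flow, the log odds of $e$ against $0$ are at least

$$\log\beta+t\,(e\cdot x-\tfrac12)$$

under both measures. So there is a time $T_0$, depending only on $\beta$ and $W$, after which the half-space $e\cdot x\ge3/4$ is invariant and every trajectory in it is captured by $e$.

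The speed in (1) is at most $1+\|W\|$. Any initial noise with

$$e\cdot\eta_0\ge\sqrt{T_0}\,(2+\|W\|)$$

therefore lies in that half-space at time $T_0$. This threshold does not depend on $\varepsilon$. By (15) and Lemma E.1, taking $\varepsilon$ and then the last scale small makes the linear rule return a wrong image with probability at least $1-\delta/2$.

**Step 4: the nonlinear rule.** Map this fixed dataset by $y\mapsto p+\lambda y$. After rescaling time and subtracting $\tau p$, the sampler is the one for the original dataset with the rule

$$G_\lambda(a,b)=\frac{G(p+\lambda a,p+\lambda b)-p}{\lambda}.$$

These rules share the constant $K$. By (5), they converge to the linear rule uniformly on bounded sets.

Choose $T$ beyond the capture times of Lemma B.1, and large enough that the linear trajectory is within $\varrho/2$ of a wrong image at time $T$ with probability at least $1-\delta$. By Gronwall's inequality, any sufficiently small uniform error in the velocity on $[0,T]$ leaves these trajectories in the same capture balls. Taking $\lambda$ small proves conclusion 2 and places the data within distance $\delta$ of $p$. ∎

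## Appendix F. Proof of Theorem 4.2

Each rule in the statement is a linear combination of $a$ and $b$. Its coefficients are functions of $|a|$, $|b|$ and $a\cdot b$ that are continuous near the nonzero diagonal. Neither these functions nor $K$ depend on the dimension.

Apply Theorem 4.1 in $\mathbb R^2$ with $|p|=1/2$ and error $\delta/4$. Replace each point $y$ by the uniform distribution on

$$\{y\}\times\rho_yS^{m-1}\subset S^{m+1},\qquad \rho_y=\sqrt{1-|y|^2}\in[\tfrac12,1],$$

keeping its weight and its value of $p(c\mid y)$.

The bounds of Appendix B apply to this distribution. Under the unguided law, the likelihood ratio converges to $r(y)$ on the component indexed by $y$. Hence every weak limit for CFG is supported on these components and gives that component mass at most $\nu(y)r(y)^w$. This proves conclusion 1.

For conclusion 2, we show that the added coordinates do not disturb the planar dynamics when $m$ is large.

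**The added coordinates.** Write $\eta=(\eta',\eta'')$ and $R=|\eta''|$. A component of radius $\rho$ acquires the likelihood factor

$$Z(\rho)=\mathbb E\,e^{\rho\tau Rv_1-t\rho^2/2},\qquad v\sim\operatorname{Unif}(S^{m-1}).$$

Its posterior mean in the second block is $\rho A_m(\rho\tau R)\,\eta''/R$, where $A_m=\mathrm I_{m/2}/\mathrm I_{m/2-1}$ is a ratio of modified Bessel functions. Amos (1974) proved that, for $m\ge2$ and $u>0$,

$$\frac{2u}{m-1+\sqrt{(m+1)^2+4u^2}}\le A_m(u)\le\frac{2u}{m-1+\sqrt{(m-1)^2+4u^2}}.$$

Let $H(\rho)$ be the positive root of $t\rho^2H^2+mH=R^2$. It is decreasing in $\rho$. The bounds give, uniformly in all variables,

$$\frac{\rho R}{\tau}A_m(\rho\tau R)=(1+O(m^{-1}))\rho^2H,\qquad
\partial_\rho\log Z=t\rho\big[(1+O(m^{-1}))H-1\big]. \tag{16}$$

**Before capture.** Let $T$ be as in Step 4 of Appendix E, expressed in the present time scale. We may take it as large as needed before choosing $m$.

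With probability $1-o(1)$, the initial noise satisfies $\big||z''|-\sqrt m\big|\le m^{1/4}$. The velocity is bounded, so $R=(1+o(1))\sqrt m$ on $[0,T]$. By (16), the ratios of the factors $Z(\rho_y)$ tend to one, and the second blocks of $a$ and $b$ tend to zero.

The planar velocity therefore changes by $o(1)$, uniformly on $[0,T]$. By Step 4, with probability at least $1-\delta$, the planar state at time $T$ is in the capture ball of a wrong image $y$.

**After capture.** Put $\rho=\rho_y$ and $V=R^2/(m+t\rho^2)$. At time $T$ we have $V=1+o(1)$. Fix a small $\varepsilon>0$, and consider the times at which $|V-1|\le\varepsilon$ and the planar state is still in the ball.

With $\lambda=t\rho^2/(m+t\rho^2)$ and $H=H(\rho)$, we have

$$V=(1-\lambda)H+\lambda H^2.$$

Thus $H$ lies between $1$ and $V$, and $|H-1|\ge|V-1|/3$. Since $H(\cdot)$ is decreasing, integrating (16) gives

$$\log Z(\rho')-\log Z(\rho)\le O(\varepsilon+m^{-1})\,t$$

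for every other radius $\rho'$. For small $\varepsilon$ and large $m$, this is less than half the planar exponent in Lemma B.1. The other components consequently have posterior weight $O(e^{-\kappa t})$, and the planar state cannot leave the ball.

The first identity in (16) now yields

$$\frac{dV}{dt}=\frac{\rho^2}{m+t\rho^2}\big[\lambda H(1-H)+O(m^{-1})\big]+O(m^{-1/2}e^{-\kappa t}).$$

The term $\lambda H(1-H)$ pushes $V$ toward one. On $[T,m]$, the error terms have total integral $O(m^{-1/2})$. For $t\ge m$, we have $\lambda\ge1/5$, so the restoring term dominates both errors whenever $|V-1|\ge\varepsilon/2$. Hence $|V-1|<\varepsilon$ at all later times.

It follows that the planar state converges to $y$. The direction of $\eta''$ is constant, because the second blocks of $a$ and $b$ are parallel to it. Moreover, $dR/d\tau\to\rho$. Thus $x_t$ converges to a point of the wrong component. ∎

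## Appendix G. Proof of Proposition 4.3

By (8) and Itô's formula,

$$de^{-h_t}=-e^{-h_t}\big(\Delta\cdot dB_t+(G-a)\cdot\Delta\,dt\big).$$

Under the hypothesis, $e^{-h_t}$ is a nonnegative supermartingale starting at one. On the event $x_t\to y$, it converges to $1/r(y)$. Fatou's lemma gives $\sum_yQ(y)/r(y)\le1$, which implies the bound.

For APG,

$$(G-a)\cdot\Delta=w(|\Delta_\perp|^2+\chi|\Delta_\parallel|^2)\ge0.$$

For simplified ADG, the function $s\mapsto|a+s\Delta|$ is convex, so its derivative at $w$ is at least its derivative at zero. Multiplying by $|a|$ gives $G\cdot\Delta\ge a\cdot\Delta$. ∎
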